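# Minor Components Recover Algebraic Varieties Through Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Algebraic curves, surfaces and varieties of any dimension are shown to be recoverable below the noise level, at a polynomial rate, under every additive noise law. The law is accessed only through a calibration sample and needs no moments or density. The true points may lie anywhere on the variety, and a fraction ε of the N measurements may be replaced by an adversary. The error has order σ(N^{-1/2}+ε)^{1/(2k)}, where σ is a quantile of the noise and k, which never exceeds the degree, counts the sheets that come together at scale σ. This rate is minimax optimal in positive dimension. A normalized learning rule for minor components attains the worst-case exponent in polynomial time. Conversely, a family of shapes closed under translation and dilation can be fitted at a uniform polynomial rate only if its members satisfy algebraic equations of bounded degree.*

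**Keywords**—Minor components, Curve and surface fitting, Errors in variables, Algebraic varieties, Deconvolution, Outliers, Minimax rates.

## 1. INTRODUCTION

The total least squares (TLS) hyperplane of a data set is given by its minor component. Xu, Oja, and Suen (1992) extracted this component with an anti-Hebbian unit. They fitted curved surfaces by feeding the unit with monomials, and observed that a normalized gain resists outliers. Their aim was an optimal fit in the presence of both noise and wild points. For curved models, however, neither their algebraic fit nor exact TLS is consistent (Kukush, Markovsky, & Van Huffel, 2004).

Later work has followed three lines. First, the bias can be removed from the moment matrix (Kukush et al., 2004; Usevich & Markovsky, 2016). The closest result to ours is that of González-Sanz, Mordant, Samperio, and Sen (2025), who recover algebraic sets of any dimension in this way at nearly parametric rates. These theorems assume Gaussian noise and no outliers, and they are asymptotic for a fixed configuration with a spectral gap. Moment correction is undefined when the noise has no moments. Second, smooth manifolds can be fitted under large Gaussian noise, given geometric regularity (Fefferman, Ivanov, Lassas, & Narayanan, 2023), but general smooth manifolds allow only logarithmic Hausdorff rates (Genovese, Perone-Pacifico, Verdinelli, & Wasserman, 2012). Third, uniform polynomial rates are known for varieties of dimension zero, that is, for finite mixtures (Heinrich & Kahn, 2018; Wu & Yang, 2020).

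In this paper, we show that a bound on the degree is the only assumption needed on the shape, and that a quantile bound is the only assumption needed on the noise. No bound on the diameter, curvature, sampling density or spectral gap is used. Section 3 constructs a correlation matrix from which any noise can be removed. Section 4 proves the main fitting theorem, and Section 5 gives a polynomial-time learning rule. Section 6 shows that the rate is optimal and that the algebraic assumption is necessary.

## 2. THE FITTING PROBLEM

Fix $n\ge2$ and $D\ge1$. A *variety* is a complex algebraic set $W\subset\mathbb C^n$, defined by real equations, of pure dimension $d<n$. It may be singular or reducible. Throughout, $B$ denotes a quantity of the form $n^{C}$, where $C$ depends only on $D$ and may change from line to line. We write $\operatorname{avg}_i$ for $N^{-1}\sum_{i=1}^N$.

The true points $s_1,\dots,s_N$ are arbitrary real points of an unknown variety $V$ of degree at most $D$. We are given measurements and calibration errors

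$$x_i=s_i+e_i,\qquad e_i',\qquad i=1,\dots,N. \tag{1}$$

Each of the sequences $(e_i)$ and $(e_i')$ is i.i.d. with the same unknown law $\nu$. The two sequences may depend on each other. We assume only that

$$\nu\{|e|\le\sigma\}\ge0.9 \tag{2}$$

for a given $\sigma>0$. An adversary inspects everything and replaces at most $\varepsilon N$ of the $x_i$ and at most $\varepsilon N$ of the $e_i'$. From now on these symbols denote the altered values.

Some information on $\nu$ is indispensable, since a noiseless circle looks like a single point with circular noise. If $\nu$ is known, the calibration sample can be simulated. If the noise is symmetric and each point is measured twice independently, the mean of the two measurements can serve as $x_i$ and half their difference as $e_i'$.

The attainable accuracy depends on how many sheets the noise confuses. A flat of dimension $n-d$ through $x\in\mathbb R^n$, with uniformly random real directions, almost surely meets a variety $W$ of degree at most $D$ in at most $D$ complex points. Let $k(x,W)$ be the least $k\ge1$ such that, with probability at least $1/2$, at most $k$ of them lie within $\sigma$ of $x$. Always $k(x,W)\le D$. For a flat, or a circle in $\mathbb R^2$ of radius at least $2\sigma$, we have $k=1$ everywhere. The fitting error is

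$$\mathcal E(x,W)=\min\{1,\operatorname{dist}(x,W)/\sigma\}^{2k(x,W)}. \tag{3}$$

The distance is taken to the real points of $W$ when $k(x,W)=1$, and to its complex points otherwise. For a single sheet, eqn (3) is the truncated TLS error.

The data will enter through one quantity. Let $P$ range over the real polynomials of degree at most $2D$, let $e\sim\nu$, and put

$$\begin{aligned}\Delta={}&\sup_P\big|\operatorname{avg}_i\big(\mathbf 1\{P(x_i)>0\}-\Pr\{P(s_i+e)>0\}\big)\big|\\&+\sup_P\big|\operatorname{avg}_i\mathbf 1\{P(e_i')>0\}-\Pr\{P(e)>0\}\big|.\end{aligned} \tag{4}$$

For $0<\zeta<1$ and a large absolute constant $C_0$, let

$$\gamma=C_0\sqrt{\frac{(n+1)^{2D}+\log(1/\zeta)}{N}}+2\varepsilon .$$

Standard inequalities, recalled in the Appendix, show that with probability at least $1-\zeta$,

$$\Delta\le\gamma\qquad\text{and}\qquad\operatorname{avg}_i\mathbf 1\{|x_i-s_i|>\sigma\}\le0.1+\gamma. \tag{5}$$

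## 3. A CORRELATION MATRIX THAT SURVIVES ANY NOISE

Put $\Omega=4D+2$ and choose the unit of length so that $\sigma=1/(4\Omega\sqrt n)$. Let $f(x)$ be the vector of monomials of degree at most $D$, so that a high-order unit with weights $a$ computes $p_a=a^Tf$. Define the local norm

$$\|p_a\|_x^2=\sum_{|\alpha|\le D}\frac{(\partial^\alpha p_a(x))^2}{\alpha!}=a^TJ(x)a. \tag{6}$$

This is essentially the weight function of Hörmander (1963). Dividing residuals by derivatives goes back to Sampson (1982) and Taubin (1993).

Let $h$ have independent coordinates with density proportional to $(\sin t/t)^\Omega$. For a nonzero positive semidefinite matrix $X$, define the gain $w_X$ by

$$K_X(x)=\operatorname{tr}XJ(x),\qquad w_X(x)=E_h\frac1{K_X(x+h)}. \tag{7}$$

Let $T(x)$ be a symmetric matrix of polynomials of degree at most $2D$, with $0\preceq T(x)\preceq J(x)$. Except in Section 5, we take $T=ff^T$. We want to know the normalized correlation matrix of the *true* points,

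$$R(X)=\operatorname{avg}_i\,w_X(s_i)T(s_i). \tag{8}$$

The gain makes $w_XT$ bounded, which controls outliers and heavy tails. It also confines the spectrum of $w_XT$ to low frequencies, where every law satisfying eqn (2) can be inverted. Write $(Ug)(x)=\operatorname{avg}_j g(x+e_j')$ and put

$$\hat R(X)=\sum_{j=0}^\infty\operatorname{avg}_i\big[(I-U)^j(w_XT)\big](x_i). \tag{9}$$

**PROPOSITION 1.** *If $\Delta\le1/40$, then the series converges, and simultaneously for all $X$,*

$$\big\|X^{1/2}\big(\hat R(X)-R(X)\big)X^{1/2}\big\|_{\rm op}\le B\Delta. \tag{10}$$

All proofs are given in the Appendix.

*Remarks.* (a) Butucea and Taupin (2008) introduced weights that make a regression criterion deconvolvable. The series in eqn (9) is the iteration of van Cittert (1931), and is related to simulation-extrapolation (Cook & Stefanski, 1994). Deconvolution with a calibration sample was studied by Neumann (1997). The new feature of eqn (10) is its uniformity over all normalizations, configurations and noise laws.

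(b) For well-spread data, the plain minor component already has the parametric rate. Suppose that $R(I)$ has null vector $a_*$ and second smallest eigenvalue $g>0$. By eqn (10), the unit minor component $\hat a$ of $\hat R(I)$ satisfies $|R(I)\hat a|\le2B\Delta$. Hence $\sin\angle(\hat a,a_*)\le2B\Delta/g$. The following sections dispense with $g$.

## 4. FITTING VARIETIES OF ANY DIMENSION

To use Proposition 1, we must convert normalized residuals into distances. The conversion has to be uniform, even for nearly degenerate varieties.

**PROPOSITION 2.** *For every variety $W$ of degree at most $D$, there is a random nonzero real polynomial $p$ of degree at most $D$, vanishing on $W$, such that for all $x\in\mathbb R^n$,*

$$\mathcal E(x,W)\le B\;E_p\frac{p(x)^2}{\|p\|_x^2}. \tag{11}$$

The proof uses generic projections, as does the global Łojasiewicz inequality of Ji, Kollár, and Shiffman (1992).

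Let $\mathcal V$ be any model class of varieties of degree at most $D$ that contains $V$. Examples are ellipsoids, circles in space, and unions of flats. Consider all $\hat V\in\mathcal V$ and real points $\hat s_1,\dots,\hat s_N\in\hat V$ such that $|\hat s_i-x_i|\le\sigma$ for at least $4N/5$ indices. Among these, choose one that minimizes, to within $1/N$,

$$\sup_{a\ne0}\Big|a^T\hat R(aa^T)a-\operatorname{avg}_i\,w_{aa^T}(\hat s_i)\,p_a(\hat s_i)^2\Big|. \tag{12}$$

If this prescription is undefined, the output is arbitrary.

**THEOREM 1.** *For every noise law satisfying eqn (2), every placement of the true points and every adversary, with probability at least $1-\zeta$,*

$$\operatorname{avg}_i\mathcal E(s_i,\hat V)+\operatorname{avg}_i\mathcal E(\hat s_i,V)\le B\left(\sqrt{\frac{\log(2/\zeta)}N}+\varepsilon\right). \tag{13}$$

Thus the true points are close to the fitted variety, and the fitted points are close to the true variety. Suppose that the sheet numbers in $\mathcal V$ are at most $k$, and fix $\zeta$. Then 99 percent of the distances of each kind are at most

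$$B\sigma\,(N^{-1/2}+\varepsilon)^{1/(2k)}, \tag{14}$$

provided that this is less than $\sigma$. For single-sheet models, the exponent of $N$ is $-1/4$ whatever the degree. The theorem even covers laws whose characteristic function has compact support, for which the distribution of the true points need not be identifiable.

## 5. A POLYNOMIAL-TIME LEARNING RULE

We do not claim that eqn (12) can be minimized efficiently. The rule below learns the normalization $X$ instead. Its inputs include the dimension $d$ of $V$, an accuracy $\delta\in(0,1]$ and a tolerance $\eta\in(0,1/2]$. The parameters $L\ge1$ and $\lambda,\kappa,\tau\in(0,1]$ are specified in the Appendix.

Draw a uniformly random orthonormal basis $u_1,\dots,u_n$. For each $j=d+1,\dots,n$, carry out the following steps.

1. Map both samples to $\mathbb R^{d+1}$ by $\pi_jx=(u_1^Tx,\dots,u_d^Tx,\;u_j^Tx/L)$, and use the definitions of Section 3 in that space. Take $T=ff^T+\lambda J^+$, where $J^+$ collects the terms of eqn (6) that differentiate in at least one of the first $d$ coordinates.

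2. Start from $A_1=I$. At time $t$, put $X_t=A_t^{-1}$ and compute a Monte Carlo approximation $\tilde R_t$ of $\hat R(X_t)$. Stop if $\operatorname{tr}X_t\tilde R_t\le\kappa$. Otherwise set
$$A_{t+1}=A_t+\tilde R_t/\kappa. \tag{15}$$

3. Draw weights $a\sim N(0,X_t)$ from the final matrix. With $\partial_*$ denoting differentiation in the last coordinate, put
$$q_j=\exp(-\tau^2\partial_*^2/2)\,p_a. \tag{16}$$

The output is $\hat V=\{x:\ q_j(\pi_jx)=0\text{ for all }j>d\}$.

**THEOREM 2.** *There is a constant $C=C(D)$ with the following property. Suppose that*

$$N^{-1/2}+\varepsilon\le(\eta/n)^{C}\,\delta^{2D}. \tag{17}$$

*Then, with probability at least $1-\eta$:*

1. *The rule stops after a number of arithmetic and sampling operations that is polynomial, for fixed $D$, in $N$ and $\log(2+\max_i|s_i|/\sigma)$.*
2. *Its output $\hat V$ is a variety of dimension $d$, defined by $n-d$ equations of degree $D$.*
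3. *At least $(1-\eta)N$ of the true points lie within $\delta\sigma$ of the real points of $\hat V$.*

*Remarks.* (a) For hypersurfaces the output has degree at most $D$. In higher codimension, its degree can reach $D^{n-d}$.

(b) Equation (15) accumulates normalized Hebbian correlations, so that $X_t$ retains the minor directions. Such self-normalization and determinant arguments appear in Tyler (1987), Forster (2002), and Dunagan and Vempala (2004). Gaussian rounding is used as in Luo, Sidiropoulos, Tseng, and Zhang (2007).

(c) A polynomial can be small without having real zeros. The backward heat flow in eqn (16) creates them, in the spirit of de Bruijn (1950).

## 6. OPTIMALITY AND THE NECESSITY OF ALGEBRAIC MODELS

A fit must be prevented from filling space. Call a family of sets *thin* if the fraction of a ball of radius $r$ that lies within $tr$ of a member tends to zero as $t\to0$, uniformly over balls and members. Hypersurfaces of bounded degree form a thin family.

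**THEOREM 3.** *Let the noise be known to be $N(0,I)$, and let $0\le\varepsilon\le1$. In each case below there is $c>0$, independent of $N$ and $\varepsilon$, such that every estimator has an instance on which, in expectation, at least $3/4$ of the true points lie farther from its output than the stated distance.*

1. *Let $1\le d<n$ and $k\ge1$. The true variety is a union of $k$ flats of dimension $d$. The output may be any variety of dimension at most $d$ and degree at most a fixed $D'$, including its complex points. The distance is $c(N^{-1/2}+\varepsilon)^{1/(2k)}$.*
2. *Let $\ell\ge1$, and let $S\subset\mathbb R^n$ be a set on which no nonzero polynomial of degree at most $\ell$ vanishes. The true points lie on a translated and dilated copy of $S$. The output belongs to a fixed thin family. The distance is $c(N^{-1/2}+\varepsilon)^{1/(\ell+1)}$.*

Part (1) shows that the exponents in eqns (14) and (17) cannot be improved in any positive dimension. Part (2) leads to a characterization.

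**COROLLARY.** *Let $\mathcal F$ be a family of subsets of $\mathbb R^n$ that is closed under translations and dilations. The following are equivalent.*

1. *For some $\beta>0$, an estimator with outputs in a thin family comes within $N^{-\beta}$ of half the true points, in expectation, under standard Gaussian noise. This holds for all large $N$, uniformly over configurations on members of $\mathcal F$.*
2. *For some $D$, every member of $\mathcal F$ lies in a hypersurface of degree at most $D$.*
3. *For some $D$, the conclusion of Theorem 2 with $d=n-1$ holds on all members of $\mathcal F$, for every noise law and adversary allowed there.*

For example, the scaled and shifted copies of an arc of $y=e^x$ admit no uniform polynomial rate, although they form a three-parameter family.

## 7. CONCLUSIONS

Minor components of a suitably normalized correlation matrix recover algebraic varieties through any calibrated additive noise and a small fraction of arbitrary outliers. The dependence on the sample size and on the outlier fraction is optimal, and Gaussian noise is already a worst case. Among families closed under translation and dilation, high-order units of bounded degree cover every family that admits a uniform polynomial rate. We have not optimized the powers of $n$. It remains open whether, in higher codimension, a polynomial-time rule can keep the degree of its output at $D$.

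## APPENDIX

### 1. Standard Facts

**(F1)** For $N$ independent points and a class of sets of VC dimension $v$, the largest deviation of empirical from expected frequencies has mean $O(\sqrt{v/N})$. It exceeds its mean by $t$ with probability at most $e^{-2Nt^2}$. The positivity sets of a $v$-dimensional space of functions have VC dimension at most $v$. See Devroye and Lugosi (2001); the proofs use independence but not identical distribution. Replacing $\varepsilon N$ points changes each frequency by at most $\varepsilon$. Together with Hoeffding's inequality, this gives eqn (5).

**(F2)** If a bounded continuous function $g$ has distributional Fourier transform supported in $[-\Omega,\Omega]^n$, then $\|\partial_jg\|_\infty\le\Omega\|g\|_\infty$ (Bernstein's inequality; Boas, 1954).

**(F3)** For a nonzero real polynomial $P$ of degree at most $D$ and a standard Gaussian vector $z$,
$$\Pr\{|P(z)|\le t^D(EP(z)^2)^{1/2}\}=O(Dt)$$
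(Carbery & Wright, 2001). Changing between monomials and Hermite polynomials shows that $(EP(z)^2)^{1/2}$ and $\|P\|_0$ agree within a factor $B$.

**(F4)** Let $W$ have pure dimension $d$ and degree at most $D$. A generic linear map to $\mathbb C^d$ is finite on $W$, and all its fibers on $W$ have at most $D$ points. A generic linear map to $\mathbb C^{d+1}$ maps $W$ onto a hypersurface of degree at most $D$ (Harris, 1992). Almost every real map is generic. For real $W$ and a real map, the square-free equation of the image can be taken real.

### 2. The Proof of Proposition 1

Taylor's formula, applied to each derivative of $p$, gives

$$\|p\|_{x+h}^2\le B(1+|h|)^{2D}\|p\|_x^2. \tag{A1}$$

Writing $X=\sum_l a_la_l^T$, we have $K_X(x)=\sum_l\|p_{a_l}\|_x^2$. Hence $K_X$ also satisfies eqn (A1). It is bounded away from zero, because a nonzero polynomial has a nonzero constant derivative. Our choice of $\Omega$ ensures $E(1+|h|)^{4D}\le B$. Using eqn (A1) in both directions, and Jensen's inequality for the lower bound, we get

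$$\frac1{BK_X(x)}\le w_X(x)\le\frac B{K_X(x)}. \tag{A2}$$

Let $\mathcal B$ be the Banach space of functions described in (F2), with the supremum norm. It is invariant under translations. The density of $h$ has Fourier transform supported in $[-\Omega,\Omega]^n$, so $w_X\in\mathcal B$.

Fix a unit vector $v$ and put $a=X^{1/2}v$, so that $aa^T\preceq X$. The polynomial $Q=a^TTa$ satisfies $0\le Q\le K_X$. By eqn (A2), $\phi=Qw_X$ is bounded by $B$. Multiplication by a polynomial does not enlarge Fourier support, so $\phi\in\mathcal B$.

Next we invert $U$. For $g\in\mathcal B$ and $|e|\le\sigma$, (F2) gives
$$|g(x+e)-g(x)|\le\Omega\sqrt n\,\sigma\|g\|_\infty=\|g\|_\infty/4 .$$
Taking $P(e)=|e|^2-\sigma^2$ in eqn (4) shows that at most a fraction $0.1+\Delta\le1/8$ of the $e_j'$ have length above $\sigma$. Therefore, on $\mathcal B$,

$$\|I-U\|\le\tfrac14+2\cdot\tfrac18=\tfrac12,\qquad U^{-1}=\sum_{j\ge0}(I-U)^j,\qquad\|U^{-1}\|\le2. \tag{A3}$$

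Define $F(y)=\operatorname{avg}_i\phi(s_i+y)$ and $G(y)=\operatorname{avg}_i\phi(x_i+y)$, both in $\mathcal B$. Let $(U_0g)(y)=E_{e\sim\nu}\,g(y+e)$. By eqn (A1),

$$\phi(x+y)=E_h\int_0^{B(1+|h|)^{2D}}\mathbf 1\{Q(x+y)-tK_X(x+y+h)>0\}\,dt .$$

For fixed $y,h,t$, the indicator is one of the tests in eqn (4). The total weight of these tests is at most $B$. The two terms of eqn (4) thus give, respectively,

$$\|G-U_0F\|_\infty\le B\Delta,\qquad\|U\phi-U_0\phi\|_\infty\le B\Delta .$$

Since $F$ is an average of translates of $\phi$, the second bound also holds for $F$. Hence $\|G-UF\|_\infty\le2B\Delta$, and eqn (A3) yields $\|U^{-1}G-F\|_\infty\le4B\Delta$.

Finally, $(U^{-1}G)(0)=a^T\hat R(X)a$ and $F(0)=a^TR(X)a$. Taking the supremum over $v$ proves eqn (10). When $X$ is singular, the series in eqn (9) is understood as a quadratic form on the range of $X$, which is the only way it is used. **QED.**

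### 3. The Proof of Proposition 2

Let $\pi$ be a $(d+1)\times n$ standard Gaussian matrix. By (F4), almost surely $\pi W$ is the zero set of a square-free real polynomial $P$ of degree at most $D$. Take $p=P\circ\pi$.

Fix $x$ and translate it to the origin. We may assume that $0\notin W$. Let $z$ be an independent standard Gaussian vector in $\mathbb R^{d+1}$, and put $v=z/|z|$. Given $z$, split $\pi$ into the row $u^T=v^T\pi$ and its component $\pi'$ orthogonal to $v$. These are independent and Gaussian. The set $Y=W\cap\ker\pi'$ has at most $D$ points, and it is the random section used to define $k=k(0,W)$.

The roots of $t\mapsto P(tv)$ are exactly the numbers $u^Ty$ with $y\in Y$. Almost surely none is zero, so $P(0)\ne0$.

These roots are almost surely simple. Indeed, regard $P(tz)$ as a polynomial in $(t,z)$. It does not vanish at $t=0$, and the map $(t,z)\mapsto tz$ is a submersion elsewhere, so $P(tz)$ is square-free. By Gauss's lemma it is square-free over $\mathbb C(z)$. Its discriminant in $t$ is therefore a nonzero polynomial in $z$.

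It follows that

$$|P(z)|\le|P(0)|\prod_{y\in Y}\Big(1+\frac{|z|}{|u^Ty|}\Big). \tag{A4}$$

For a suitable $B$, each of the following events has probability at least $0.9$.

- $|P(z)|\ge\|P\|_0/B$. This is (F3).
- $|z|\le B$ and $\|p\|_0\le B\|P\|_0$. Bound the entries of $\pi$ and use the chain rule.
- $|u^Ty|\ge|y|/B$ for all $y\in Y$. Condition on $Y$ and consider the longer of the real and imaginary parts of each $y$.

With probability at least $1/2$, at most $k$ points of $Y$ have length at most $\sigma$. So all four events hold with probability at least $0.2$. In that case, eqn (A4) and $1/B\le\sigma\le1$ give

$$\frac{p(0)^2}{\|p\|_0^2}\ge\frac1B\prod_{y\in Y}\min\{1,|y|/\sigma\}^2\ge\frac{\mathcal E(0,W)}B .$$

For $k=1$, the last step uses the invariance of $Y$ under conjugation: a sole point of length at most $\sigma$ must be real. Taking expectations proves eqn (11). **QED.**

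### 4. The Proof of Theorem 1

Assume eqn (5). We may suppose that $\gamma\le1/40$, since the left side of eqn (13) is at most 2. Then $(V,s_1,\dots,s_N)$ is an admissible candidate. By Proposition 1 with $X=aa^T$, its value in eqn (12) is at most $B\gamma$.

Write $\phi_p=w_{aa^T}\,p^2$ for $p=p_a$. The triangle inequality gives, for every nonzero $p$,

$$\big|\operatorname{avg}_i\phi_p(s_i)-\operatorname{avg}_i\phi_p(\hat s_i)\big|\le2B\gamma+1/N. \tag{A5}$$

If $p$ vanishes on $\hat V$, the second average is zero. Then eqn (A2) yields $\operatorname{avg}_i\,p(s_i)^2/\|p\|_{s_i}^2\le B\gamma$. Averaging over the random polynomial of Proposition 2 for $\hat V$ gives $\operatorname{avg}_i\mathcal E(s_i,\hat V)\le B\gamma$. The same argument, with polynomials that vanish on $V$, bounds the other term. **QED.**

### 5. The Proof of Theorem 2

The maps $\pi_j$ are contractions, so they preserve eqn (2). They do not increase $\Delta$, because polynomial tests pull back to polynomial tests. Hence eqns (10) and (A2) hold in $\mathbb R^{d+1}$, with one fixed constant $b=n^{O_D(1)}$ in place of $B$.

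Let $m=\binom{d+1+D}D$. Consider the Gauss–Hermite rule with $D+1$ nodes for $N(0,1)$. Let $w_0$ be its least weight, and let $c_0\ge1$ bound its nodes in absolute value. Choose, in this order,

$$\omega=\frac{\eta^2}{100n},\qquad\alpha=\frac{\omega^2}{256mb^2},\qquad L=B\alpha^{-3D},\qquad\tau=\frac{\delta\sigma}{c_0L\sqrt n},$$

$$\kappa=\frac{w_0\tau^{2D}\omega^3}{12b},\qquad\lambda=\frac{8b\kappa}\omega,\qquad\gamma_0=\frac\kappa{16m}.$$

We have $\gamma_0\ge(\eta/n)^{O_D(1)}\delta^{2D}$. For $C$ large enough, eqns (5) and (17) therefore give $b\Delta\le\gamma_0/2$ and $\Delta\le1/40$, with probability at least $1-\eta/2$. Assume this event. Fix $j$ and write $y_i=\pi_js_i$.

**The true equation varies mainly in the last coordinate.** Condition on the span $H$ of $u_1,\dots,u_d,u_j$. By (F4), a nonzero real polynomial $P$ on $H$, of degree at most $D$, vanishes on the orthogonal projection of $V$. Let $p_*$ be $P$ expressed in the coordinates $\pi_j$. Normalize its weights so that $|a_*|=1$, and put

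$$\theta=\operatorname{avg}_i\frac{a_*^TJ^+(y_i)a_*}{\|p_*\|_{y_i}^2}.$$

Fix $i$. Let $c_r^2$ be the sum of the order-$r$ terms of eqn (6) for $P$, at the orthogonal projection of $s_i$. This quantity is the same in every orthonormal basis of $H$.

The vector $u_j$ is distributed as $z/|z|$, with $z$ standard Gaussian in $H$. Apply (F3) to the homogeneous polynomials $z\mapsto\partial_z^rP$, and Markov's inequality to $|z|^2$. With probability at least $1-\alpha$, we obtain $|\partial_{u_j}^rP|\ge\alpha^{2D}c_r/B$ for all $1\le r\le D$.

On this event, the term of $\|p_*\|_{y_i}^2$ that involves $\partial_*^r$ alone is at least $L^{2r}\alpha^{4D}c_r^2/B$. The other terms of order $r$ sum to at most $L^{2r-2}c_r^2$. The $i$th ratio in $\theta$ is then at most $B\alpha^{-4D}L^{-2}\le\alpha$, and it never exceeds 1. Hence $E\theta\le2\alpha$, and with probability at least $1-\omega$,

$$\theta\le\frac\omega{128mb^2},\qquad\text{that is,}\qquad\lambda b\theta\le\gamma_0. \tag{A6}$$

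**Computing the matrix.** By eqn (A3), truncating eqn (9) after the term of order $r$ causes an error of at most $B2^{-r}$ in the norm of eqn (10). Choose the least $r$ that makes this at most $\gamma_0/4$. We have

$$\sum_{l=0}^r(I-U)^l=\sum_{l=0}^r(-1)^l\binom{r+1}{l+1}U^l .$$

The contribution of $U^l$ is the mean of $T(y)/K_X(y+h)$, where $y$ is a random measurement plus $l$ independently resampled calibration errors. After multiplication by $X^{1/2}$ on both sides, this sample has Frobenius norm at most $B(1+|h|)^{2D}$, whose second moment is at most $B$. The coefficients have absolute sum at most $2^{r+1}\le B/\gamma_0$.

By Chebyshev's inequality, $Bt^2/(\omega\gamma_0^4)$ samples per term make the sampling error at time $t$ at most $\gamma_0/4$, except with probability $\omega/(2t^2)$. So with probability at least $1-\omega$, at all times,

$$\|X_t^{1/2}(\tilde R_t-R(X_t))X_t^{1/2}\|_{\rm op}\le\gamma_0. \tag{A7}$$

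Assume eqns (A6) and (A7) from now on.

**The rule stops.** Since $R\succeq0$, all eigenvalues of $X_t^{1/2}\tilde R_tX_t^{1/2}/\kappa$ are at least $-1/(16m)$. In particular, $A_t$ stays positive definite. If the rule does not stop at time $t$, these eigenvalues sum to more than 1. Separating the positive from the negative ones gives

$$\det A_{t+1}\ge2\big(1-\tfrac1{16}\big)\det A_t=\tfrac{15}8\det A_t. \tag{A8}$$

Put $\mu_t=a_*^TA_ta_*$. Since $a_*a_*^T\preceq\mu_tX_t$, we have $K_{X_t}(y)\ge\|p_*\|_y^2/\mu_t$. As $p_*(y_i)=0$, eqns (A2) and (A6) give
$$a_*^TR(X_t)a_*\le\lambda b\theta\mu_t\le\gamma_0\mu_t .$$
With eqn (A7), this yields $\mu_{t+1}\le g\mu_t$, where $g=1+1/(8m)$.

The same bound on $K_{X_t}$, together with eqn (A1) and $\|p_*\|_0\ge1$, gives
$$\operatorname{tr}R(X_t)\le\Gamma\mu_t,\qquad\Gamma=B(1+\max_i|s_i|)^{4D}.$$
By eqn (A7), $\tilde R_t\preceq R(X_t)+\gamma_0A_t$. Hence $\operatorname{tr}A_{t+1}\le g\operatorname{tr}A_t+\Gamma g^{t-1}/\kappa$, and so $\operatorname{tr}A_{t+1}\le g^t(m+t\Gamma/\kappa)$. After $t$ updates, eqn (A8) and the arithmetic–geometric mean inequality imply

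$$(15/8)^t\le\det A_{t+1}\le e^{t/8}(1+t\Gamma/\kappa)^m .$$

Therefore $t=O(m\log(m\Gamma/\kappa))$. By eqn (17), all the other parameters and their reciprocals are polynomially bounded in $N$. This proves part (1).

**Real zeros.** Let $X$ be the final matrix. At $y_i$, write $K=K_X$, $K^0=f^TXf$ and $K^+=\operatorname{tr}XJ^+$. The stopping rule and eqn (A7) give $\operatorname{tr}XR(X)\le2\kappa$. By eqn (A2) and $\lambda\le1$,

$$\operatorname{avg}_i\frac{K^0}K\le2b\kappa,\qquad\operatorname{avg}_i\frac{K^0+K^+}K\le\frac{2b\kappa}\lambda=\frac\omega4. \tag{A9}$$

For the Gaussian polynomial $p=p_a$, put $Q_i=\sum_{r=1}^D(\partial_*^rp(y_i))^2/r!$. Its mean is $K-K^0-K^+$, which is at least $K/2$ for all but $\omega N$ indices.

A nonzero positive semidefinite form $Q$ in a centered Gaussian vector satisfies $Ee^{-tQ}\le(1+2tEQ)^{-1/2}$. Taking $t=1/(2vEQ)$ gives $\Pr\{Q\le vEQ\}\le\sqrt{ev}$. For the indices above, it follows that $\Pr\{Q_i\le\omega^2K/6\}\le\omega$.

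Also, $Ep(y_i)^2=K^0$. By Markov's inequality and eqn (A9),

$$\operatorname{avg}_i\Pr\{p(y_i)^2\ge w_0\tau^{2D}\omega^2K/6\}\le\omega .$$

Thus, outside an expected fraction $3\omega$ of the indices,

$$\tau^{2D}Q_i>p(y_i)^2/w_0. \tag{A10}$$

Let $e_*$ be the last coordinate vector. In terms of Hermite polynomials, eqn (16) reads

$$\chi(\xi):=q_j(y_i+\tau\xi e_*)=\sum_{r=0}^D\frac{\tau^r\partial_*^rp(y_i)}{r!}\,He_r(\xi).$$

For $\xi\sim N(0,1)$, we get $E\chi=p(y_i)$ and $E\chi^2\ge\tau^{2D}Q_i$. The quadrature rule computes both expectations exactly. If $\chi$ had one sign at all nodes, it would follow that $E\chi^2\le(E\chi)^2/w_0$, contradicting eqn (A10). So $q_j$ has a real zero that differs from $y_i$ only in the last coordinate, by at most $c_0\tau$.

**Combining the coordinates.** Suppose that eqn (A10) holds at index $i$ for every $j>d$. Keep the first $d$ coordinates of $s_i$ in the basis $(u_j)$, and move each other coordinate to the zero just found. The result is a real point of $\hat V$ within $\sqrt nLc_0\tau=\delta\sigma$ of $s_i$.

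The expected fraction of other indices is at most $3n\omega$, so it exceeds $\eta$ with probability at most $0.03\eta$. All the failure probabilities sum to at most $\eta/2+2n\omega+0.03\eta<\eta$. This proves part (3).

Since $X$ is positive definite, the coefficient of the $D$th power of the last variable in $q_j$ is almost surely nonzero. Hence $\hat V$ is finite over $\mathbb C^d$. Being nonempty and defined by $n-d$ equations, it has pure dimension $d$. This proves part (2). **QED.**

### 6. The Proof of Theorem 3

First we check that hypersurfaces of bounded degree are thin, even when distances are taken to their complex points. Rescale the ball to the unit ball, and normalize the equation $P$ to have unit coefficient norm. A point within $t\le1$ of a zero satisfies $|P|=O(t)$. By (F3), the volume of such points tends to zero uniformly in $P$.

Both parts use moment matching, as in Wu and Yang (2020). Let $\mu_\vartheta$ be a random probability measure on the unit ball of a coordinate subspace. Suppose that its mean is zero, that its moments up to order $\ell\ge1$ do not depend on $\vartheta$, and that $\bar\mu=E\mu_\vartheta$ has a bounded density in that subspace. Put

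$$r=\tfrac1{10}\max\{N^{-1/2},\varepsilon\}^{1/(\ell+1)}.$$

Draw $\vartheta$, draw $S_1,\dots,S_N$ independently from $\mu_\vartheta$, and let $s_i=rS_i$. Let $P_\vartheta$ be the law of one clean measurement, and let $\bar P=EP_\vartheta$.

Relative to $N(0,I)$, the density of $P_\vartheta$ is $\sum_\alpha r^{|\alpha|}E_{\mu_\vartheta}[S^\alpha]\,He_\alpha/\alpha!$. By Jensen's inequality, that of $\bar P$ is at least $e^{-r^2/2}$. For any law on the unit ball, $\sum_{|\alpha|=j}(ES^\alpha)^2/\alpha!\le E|S|^{2j}/j!\le1/j!$. Orthogonality therefore gives

$$\chi^2(P_\vartheta\,\|\,\bar P)\le4e^{1/2}\sum_{j>\ell}\frac{r^{2j}}{j!}\le5r^{2\ell+2}. \tag{A11}$$

Fix $i$. We claim that the joint law of $S_i$ and the data is within total variation distance $0.1$ of a law under which they are independent and $S_i\sim\bar\mu$. The calibration sample is taken independent of everything else.

If $\varepsilon\le N^{-1/2}$, use no outliers. By eqn (A11), replacing the other measurements by independent draws from $\bar P$ costs at most $\frac12[(1+5r^{2\ell+2})^N-1]^{1/2}\le0.012$. Replacing $x_i$ by an independent $N(0,I)$ vector costs at most $r/2\le0.05$.

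If $\varepsilon>N^{-1/2}$, then $\mathrm{TV}(P_\vartheta,\bar P)\le0.012\varepsilon$. The adversary couples each measurement optimally with a draw from $\bar P$, independently given $\vartheta$. It substitutes these draws if at most $\varepsilon N$ of them differ from the measurements. Except with probability $0.024$, the substitution occurs and leaves $x_i$ unchanged. Replacing $x_i$ again costs at most $0.05$. This proves the claim.

Suppose now that the output is thin in the subspace. Under independence, the bounded density of $\bar\mu$ gives a constant $c>0$ such that $rS_i$ is within $cr$ of the output with probability at most $0.1$. Under the actual law, this probability is at most $0.2$. Average over $i$, and then fix suitable values of $\vartheta$ and $S_1,\dots,S_N$. This gives the required instance. It remains to construct $\mu_\vartheta$.

*Part (1).* Take a uniform point of the unit ball in $\mathbb R^{d+1}$. Replace its polar angle in the first two coordinates by $\vartheta+\pi j/k$, where $j$ is uniform on $\{0,\dots,2k-1\}$. The resulting law lies on $k$ flats of dimension $d$.

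Averaging over $2k$ equally spaced angles integrates trigonometric polynomials of degree below $2k$ exactly. So the moments up to order $\ell=2k-1$ are those of the uniform law. For uniform $\vartheta$, the mixture $\bar\mu$ is the uniform law. The projection of the output to $\mathbb C^{d+1}$ lies in a hypersurface of degree at most $D'$, and projection does not increase distances. The preceding argument therefore applies.

*Part (2).* Evaluations at points of $S$ span the dual of the polynomials of degree at most $\ell$. Choose $z_1,\dots,z_M\in S$ that give a basis, and let $\Lambda_1,\dots,\Lambda_M$ be the Lagrange polynomials. After a translation and a dilation, we may assume that $\sum_jz_j=0$ and $|z_j|\le1/2$. For $\vartheta\in\mathbb R^n$, let $\mu_\vartheta$ give the point $z_j+\vartheta$ the weight

$$\frac1M\sum_{l=1}^M\Lambda_j(z_l-\vartheta).$$

Interpolation of $P(\cdot+\vartheta)$ shows that $\int P\,d\mu_\vartheta=M^{-1}\sum_lP(z_l)$ whenever $\deg P\le\ell$. In particular, the weights sum to 1. They equal $1/M$ at $\vartheta=0$, so they are positive on a small ball. Taking $\vartheta$ uniform on that ball gives a mixture with bounded density. **QED.**

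### 7. The Proof of the Corollary

Theorem 2 shows that (2) implies (3).

Assume (3). Take $\varepsilon=0$, $\eta=1/4$, $\sigma=\sqrt{10n}$ and $\delta=N^{-1/(8D)}$, and simulate the calibration sample. Let the output be empty if the rule fails to stop. For large $N$, eqn (17) holds, so an expected fraction at least $9/16$ of the true points lies within $\delta\sigma$ of a hypersurface of degree at most $D$. This gives (1) with $\beta=1/(9D)$.

If (2) fails, then for every $\ell$ some member of $\mathcal F$ satisfies the hypothesis of Theorem 3(2). Choosing $\ell$ with $1/(2\ell+2)<\beta$ contradicts (1) for large $N$. **QED.**
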